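\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\theta}
\newcommand{\ep}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bY}{\mathbf{Y}_n}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sF}{\mathsf{F}}

\title{A sharp contamination threshold for root-$n$ Bayesian estimation in GARCH models with exogenous replacement outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

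\begin{document}
\maketitle

\begin{abstract}
Robust estimators of GARCH models are designed to limit the bias caused by outliers. We determine when outliers need not affect the rate of estimation at all. A fraction at most $\eta$ of the observations of a GARCH$(p,q)$ process is replaced, at arbitrary times and by arbitrary values chosen independently of the process, with at most $k$ replacements in a row. The process has finite variance, positive and identifiable coefficients in a compact set, and a known smooth innovation density such as the normal or Student-$t$. We prove that the parameter can be estimated uniformly at the rate $n^{-1/2}$ if and only if $\eta<1/(k+1)$. Below this threshold, we construct bounded estimating functions that identify the parameter and have mean exactly zero under every such contamination. At interior parameter values, the associated pseudo-posterior satisfies a Bernstein--von Mises theorem uniformly over the contaminations, and its credible ellipsoids have asymptotically exact coverage. In particular, any fraction of isolated outliers below one half is tolerated. Above the threshold, every estimator has worst-case error at least of order $1/\log n$.
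\end{abstract}

\section{Introduction}

A faulty observation in a return series enters the GARCH likelihood directly and also through all later fitted variances. The resulting biases are well documented \citep{carnero}, and several robust procedures have been proposed, including the bounded-influence estimators of \citet{mancini} and the M-estimators of \citet{muler}. Another line of work uses the density power divergence (DPD) of \citet{basu}. It was applied to GARCH models by \citet{lee09} and turned into a pseudo-posterior by \citet{ghosh}. Recently, \citet{lee26} combined these two developments and obtained a Bernstein--von Mises theorem for conditionally heteroscedastic models. Their theorems concern uncontaminated data, and robustness is examined numerically. This leaves open whether any posterior can concentrate at the true parameter, with valid credible sets, when a fixed proportion of the data is wrong.

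For independent data in the contamination model of \citet{huber}, the answer is negative: in regular models, an error proportional to the contamination fraction cannot be avoided \citep{chen}. Guarantees for dependent data typically contain a corresponding term, as in \citet{lecestre}, and consistency has been obtained under further restrictions. \citet{bhatia} treat Gaussian autoregressions with additive outliers whose locations are independent of the innovations, but their fraction must be $O(1/\log n)$. \citet{yang} correct for the propagation of outliers in VARMA models, assuming that a subsample free of outliers has been selected with probability tending to one. On the other hand, it is known from hidden Markov models that serial dependence can separate a signal from i.i.d.\ noise of unknown distribution \citep{gassiat}.

In this study, we ask how far dependence helps when the outliers follow no model. We use the replacement scheme of \citet{martin}, with outliers that are exogenous, that is, independent of the clean process. We restrict only their fraction, which is at most $\eta$, and the length of their patches, which is at most $k$. Their positions and values are otherwise arbitrary, so the number of nuisance parameters is proportional to the sample size. The outliers need not be large or individually detectable. They may, for instance, be taken from a second GARCH process.

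Our results apply to GARCH$(p,q)$ models with finite variance, positive coefficients and a known smooth innovation density; see conditions {\bf A1} and {\bf A2} below. First, for $\eta<1/(k+1)$, we construct finitely many bounded estimating functions that are exactly unbiased under all these contaminations and still identify the parameter. Second, we show that the resulting pseudo-posterior contracts at the rate $n^{-1/2}$ and is asymptotically normal and correctly calibrated, uniformly over the contaminations. Third, we prove that the condition on $\eta$ is necessary. The minimax risk is
\[
\text{of order } n^{-1/2}\ \text{ if }\ \eta<\frac1{k+1},
\qquad\qquad
\text{at least of order } \frac1{\log n}\ \text{ if }\ \eta>\frac1{k+1},
\]
and the rate $n^{-1/2}$ already fails at $\eta=1/(k+1)$.

Section \ref{main} describes the procedure and states the results, and Section \ref{concl} discusses their limitations. The proofs are given in the Appendix.

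\section{Main results}\label{main}

For $p,q\ge1$, consider the GARCH$(p,q)$ model
\begin{equation}\label{garch}
X_t=\sigma_t\ep_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,
\end{equation}
where $\T=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)'\in\mathbb R^d$ and the $\ep_t$ are i.i.d.\ with mean zero, variance one and density $f_\ep$. Put $\cA(z)=\sum_i\alpha_iz^i$ and $\cB(z)=1-\sum_j\beta_jz^j$. Let $\cO$ be the open set of those $\T$ for which all coordinates are positive, $\sum_i\alpha_i+\sum_j\beta_j<1$, and $\cA$ and $\cB$ have no common root. We write $\E_\T$ for expectation under the stationary solution of \eqref{garch}, and $\|\cdot\|$ for the Euclidean norm. We use the following conditions.
\begin{enumerate}
\item[\bf A1.] The parameter space $\Theta$ is a compact subset of $\cO$ with nonempty interior.
\item[\bf A2.] The density $f_\ep$ is known, positive and continuously differentiable. The function $\chi(x)=-xf_\ep'(x)/f_\ep(x)$ is bounded below, and $\E\,\chi(\ep_t)^2<\infty$.
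\end{enumerate}
Condition {\bf A2} holds for normal and standardized Student-$t$ innovations.

The process $\{X_t\}$ is generated with $\T_0\in\Theta$, and we observe $\bY=(Y_1,\ldots,Y_n)$, where
\begin{equation}\label{cont}
Y_t=X_t\quad (t\notin S),\qquad Y_t=z_t\quad(t\in S).
\end{equation}
The set $S\subseteq\{1,\ldots,n\}$ and the real numbers $z_t$ are unknown and nonrandom. For an integer $k\ge1$ and $\eta\in(0,1)$, define
\[
r_k(S)=\#\big\{t:\{t,\ldots,t+k\}\subseteq S\big\},\qquad
\cC_n(\eta,k)=\big\{(S,z): |S|\le\lceil\eta n\rceil,\ r_k(S)=0\big\}.
\]
Thus $k=1$ corresponds to isolated outliers. Our upper bounds are uniform in $(S,z)$. By conditioning, they also cover every random choice of $(S,z)$ in this class that is independent of $\{X_t\}$, even one made with knowledge of $\T_0$ and of the estimator. The constants $c,C>0$ may depend on $\Theta$, $f_\ep$, $\eta$ and $k$, but never on $n$, $S$ or $z$.

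\subsection{Parity based Bayesian estimation}

Let $B$ be a finite set of times that contains $k+1$ consecutive integers. Suppose that bounded functions $g_t$, $t\in B$, satisfy
\begin{equation}\label{parity}
\E_\T\prod_{t\in A}g_t(X_t)=0\qquad\text{for every nonempty }A\subseteq B.
\end{equation}
If $r_k(S)=0$, then $B\setminus S$ is nonempty, and hence
\begin{equation}\label{unbiased}
\E_\T\prod_{t\in B}g_t(Y_t)=\prod_{t\in B\cap S}g_t(z_t)\cdot\E_\T\prod_{t\in B\setminus S}g_t(X_t)=0.
\end{equation}
The same mechanism keeps the parity of independent fair bits uniform when some of them are fixed in advance \citep{chor}. The difficulty is to make such equations informative. They must fail to first order at a wrong parameter value, and the partly contaminated products must be unable to cancel this failure. The first theorem shows that the GARCH dynamics allow both.

Let $C_b^1$ be the space of bounded functions on $\mathbb R$ with a bounded continuous derivative. Let $\cG$ be the space of functions $g(x)=\Phi(\log x^2)$ with $\Phi\in C_b^1$, where we set $g(0)=0$. We call $Y_{(t)}=(Y_{t+1},\ldots,Y_{t+N})$ the $t$th window of length $N$.

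\begin{theorem}\label{thm:psi}
Suppose that {\bf A1} and {\bf A2} hold and $\eta<1/(k+1)$. There exist an integer $N$ and a vector-valued function $\psi_\T(y)=M(\T)\varphi(y)$, $y\in\mathbb R^N$, with the following properties. The matrix $M(\T)$ is continuously differentiable with compact support, and each of the finitely many components of $\varphi$ has the form $\prod_{t\in B}g_t(y_t)$ with $B\subseteq\{1,\ldots,N\}$ and $g_t\in\cG$. Moreover, with
\[
\bar\psi_n(\T)=\frac1n\sum_{t=0}^{n-N}\psi_\T(Y_{(t)}),
\]
the following hold for all large $n$, all $\T,\T_0\in\Theta$ and all $(S,z)$ with $|S|\le\lceil\eta n\rceil$:
\begin{enumerate}
\item[(i)] $\E_{\T_0}\psi_{\T_0}(Y_{(t)})=0$ for every window that does not contain $k+1$ consecutive outliers;
\item[(ii)] $\|\E_{\T_0}\bar\psi_n(\T)\|\ge c\,\|\T-\T_0\|-C\,r_k(S)/n$.
\end{enumerate}
\end{theorem}

Let $\hat\T_n$ be a measurable minimizer of $\|\bar\psi_n(\T)\|$ over $\Theta$, and let $\hat\cJ$ be the Jacobian matrix of $\bar\psi_n$ at $\hat\T_n$. Divide the indices $0,\ldots,n-N$ into consecutive batches of length $l_n=\lfloor n^{1/4}\rfloor$, the last possibly shorter. Let $\Psi_i$ be the sum of $\psi_{\hat\T_n}(Y_{(t)})$ over the $i$th batch, and put
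\begin{equation}\label{W}
\hat\cI=\frac1n\sum_i\Psi_i\Psi_i',\qquad
\hat W=\hat\cJ(\hat\cJ'\hat\cI\hat\cJ)^{-1}\hat\cJ'+I-\hat\cJ(\hat\cJ'\hat\cJ)^{-1}\hat\cJ'.
\end{equation}
If one of the inverses does not exist, set $\hat W=I$. Following the quasi-Bayesian approach of \citet{ch}, we define, for a prior density $\pi$ on $\Theta$, the parity posterior
\begin{equation}\label{post}
\pi(\T\mid\bY)\propto\exp\Big\{-\frac n2\,\bar\psi_n(\T)'\hat W\bar\psi_n(\T)\Big\}\,\pi(\T).
\end{equation}
Its mean and covariance matrix are denoted by $\bar\T_n$ and $\bar\Sigma_n$.

\begin{remark}
The DPD-based posterior of \citet{lee26} is not uniformly consistent over $\cC_n(\eta,k)$. Take normal innovations and a tuning parameter $\gamma>0$, and put $z_t=n^{1/\gamma}$ at $t=1,1+m,1+2m,\ldots$, where $m\ge\max(2,1/\eta)$. Every fitted variance $\tilde\sigma_t^2$ with $t\ge2$ is then at least $\alpha_1\beta_1^{m-1}n^{2/\gamma}$. Each term of the DPD criterion is $O(\tilde\sigma_t^{-\gamma})$, so the criterion is bounded uniformly in $\T$ and $n$. That posterior therefore stays within constant factors of the prior.
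\end{remark}

\subsection{Asymptotic properties}

We begin with a risk bound that also allows some patches to be longer than $k$.

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem \ref{thm:psi}, for all large $n$, all $\T_0\in\Theta$ and all $(S,z)$ with $|S|\le\lceil\eta n\rceil$,
\[
\E_{\T_0}\|\hat\T_n-\T_0\|\le C\Big(\frac1{\sqrt n}+\frac{r_k(S)}n\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:rate}, fix $\eta_0<\eta$. Suppose that each time belongs to $S$ independently with probability $\eta'\le\eta_0$, that the values $z_t$ depend on $S$ in any way, and that $(S,z)$ is independent of $\{X_t\}$. Then $\E\|\hat\T_n-\T_0\|\le C\{n^{-1/2}+(\eta')^{k+1}\}$, with $C$ also depending on $\eta_0$.
\end{corollary}

Since $k$ is at our disposal, the bias in Huber's model can be made to vanish to any prescribed order as the contamination fraction tends to zero. For bounded patches there is no asymptotic bias, and the posterior yields valid inference.

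\begin{theorem}\label{thm:bvm}
Assume the conditions of Theorem \ref{thm:psi}, and let $\pi$ be continuous and positive on $\Theta$. Let $\T_0=\T_{0,n}$ be any sequence in a compact subset of the interior of $\Theta$, and let $(S_n,z_n)\in\cC_n(\eta,k)$ be any sequence of contaminations. Then there are nonrandom matrices $\Sigma_n$, with eigenvalues in $[c,C]$ for large $n$, such that
\[
\int_{\mathbb R^d}\big|\pi^*(h\mid\bY)-\phi_{\Sigma_n}(h)\big|\,dh\stackrel{P}{\longrightarrow}0,\qquad
n\bar\Sigma_n-\Sigma_n\stackrel{P}{\longrightarrow}0,
\]
and
\[
\sqrt n\,\Sigma_n^{-1/2}(\bar\T_n-\T_0)\stackrel{d}{\longrightarrow}N_d(0,I).
\]
Here $\pi^*(\cdot\mid\bY)$ is the posterior density of $\sqrt n(\T-\bar\T_n)$, and $\phi_\Sigma$ is the $N_d(0,\Sigma)$ density. Consequently, for $a\in(0,1)$, the posterior probability and the coverage probability of
\[
\big\{\T:(\T-\bar\T_n)'\bar\Sigma_n^{-1}(\T-\bar\T_n)\le\chi^2_{d,1-a}\big\}
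\]
both tend to $1-a$, the former in probability.
\end{theorem}

Because the sequences are arbitrary, these conclusions are uniform over $\cC_n(\eta,k)$. No stationarity of the contaminated series is required.

\begin{remark}
Dependence is essential. Let the $X_t$ be i.i.d.\ Student-$t$ with unknown variance $s$ and density $f_s$. For a fixed $s^*\ne s$ close enough to $s$, we have $f_{s^*}\ge(1-\eta)f_s$ and $f_s\ge(1-\eta)f_{s^*}$. Consider independent observations with density $f_{s^*}$ at odd times and $f_s$ at even times. They arise from $s$ by replacing each odd observation with probability $\eta$, and from $s^*$ by replacing each even one with probability $\eta$. In this model, isolated outliers rule out uniform consistency for every $\eta>0$.
\end{remark}

\subsection{Sharpness of the threshold}

Define the minimax risk
\[
\cR_n(\eta,k)=\inf_{\tilde\T_n}\ \sup_{\T_0\in\Theta}\ \sup_{(S,z)\in\cC_n(\eta,k)}\E_{\T_0}\|\tilde\T_n-\T_0\|,
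\]
where the infimum is over all estimators based on $\bY$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that {\bf A1} and {\bf A2} hold, and fix $k\ge1$ and $\eta\in(0,1)$. For all large $n$:
\begin{enumerate}
\item[(a)] if $\eta<1/(k+1)$, then $c\,n^{-1/2}\le\cR_n(\eta,k)\le C\,n^{-1/2}$;
\item[(b)] if $\eta=1/(k+1)$, then $\cR_n(\eta,k)\ge c\,n^{-2/5}/\log n$;
\item[(c)] if $\eta>1/(k+1)$, then $\cR_n(\eta,k)\ge c/\log n$.
\end{enumerate}
The bounds in (b) and (c) remain true if only $\omega$, or only one of the $\alpha_i$, is to be estimated.
\end{theorem}

Part (c) also shows that some restriction on the patches is unavoidable. If they may have any length, no polynomial rate is attainable for any $\eta>0$.

The threshold has a simple origin. At density $1/(k+1)$, the outliers can be spread so that the clean observations also come in patches of length at most $k$. The sample can then consist of two interleaved GARCH paths, either of which meets the patch restriction. One would like to select the path that supplies most of the observations. However, we show that a stretch of $O(\log n)$ randomly interleaved observations erases the identity of the two paths. The clean path can therefore take the minority role from time to time without being noticed, and on those occasions the outliers alter the dynamics of the majority.

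\section{Conclusion}\label{concl}

For GARCH models satisfying {\bf A1} and {\bf A2}, with exogenous replacement outliers in patches of length at most $k$, uniform root-$n$ estimation is possible exactly when the contamination fraction is below $1/(k+1)$. In that range, a pseudo-posterior gives asymptotically exact inference without locating the outliers or modelling their values.

The results have several limitations. The estimating functions solve finite linear systems whose coefficients are model expectations, but their number comes from a compactness argument. We give no bound on this number or on the constants, which may be large, and we make no claim about efficiency or finite-sample performance. Additive outliers, innovation outliers and outliers chosen after seeing the series are not covered. Finally, parts (b) and (c) of Theorem \ref{thm:main} are lower bounds only. We do not know whether uniformly consistent estimation is possible when $1/(k+1)\le\eta<1/2$.

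\section{Appendix}

Conditions {\bf A1} and {\bf A2} are in force throughout. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. We realize all the processes $X_t(\T)=\sigma_t(\T)\ep_t$ with the same innovations and use two standard representations (see \citealp{berkes}, and \citealp{giraitis}). The first is
\begin{equation}\label{arch}
\sigma_t^2=b_0+\sum_{j\ge1}b_jX_{t-j}^2,\qquad b_0=\frac{\omega}{\cB(1)},\qquad \sum_{j\ge1}b_jz^j=\frac{\cA(z)}{\cB(z)},
\end{equation}
where $0<b_j\le C\rho^j$ and $\sum_{j\ge1}b_j<1$. The second follows by iterating \eqref{garch}. With $\alpha_i=0$ for $i>p$ and $\beta_j=0$ for $j>q$,
\begin{equation}\label{volterra}
\sigma_t^2(\T)=\omega\sum_{l\ge0}\ \sum_{t=t_0>t_1>\cdots>t_l}\ \prod_{i=1}^l\big(\alpha_{t_{i-1}-t_i}\ep_{t_i}^2+\beta_{t_{i-1}-t_i}\big).
\end{equation}
The $l$th term has mean $\omega(\sum_i\alpha_i+\sum_j\beta_j)^l$ and involves only the preceding $l\max(p,q)$ innovations.

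A dot, or $\partial_v$, denotes the derivative with respect to $\T$ in the direction of a unit vector $v$. Let $f_s(x)=s^{-1/2}f_\ep(xs^{-1/2})$, so that
\begin{equation}\label{scale}
\frac{\partial\log f_s(x)}{\partial\log s}=\frac{\chi(xs^{-1/2})-1}2 .
\end{equation}
Integration by parts gives $\E\,\chi(\ep_t)=1$. Given $(\ep_u)_{u\le0}$, the vector $(X_1,\ldots,X_n)$ has density $\prod_{t\le n}f_{s_t}(x_t)$, where
\[
s_t=s_t(\T;x)=b_0(\T)+\sum_{1\le j<t}b_j(\T)x_{t-j}^2+\sum_{j\ge t}b_j(\T)X_{t-j}^2(\T).
\]
The derivative $\dot s_t$ is taken with $x$ fixed and is then evaluated at $x=X(\T)$.

By \eqref{arch} and \eqref{volterra}, $s_t$ is a power series in $\T$ with nonnegative coefficients. Given a compact subset of $\cO$, choose $\kappa>1$ such that $\kappa(\sum_i\alpha_i+\sum_j\beta_j)<1$ on it. Then $s_t^+=s_t(\kappa\T;X(\T))$ satisfies $\E s_t^+\le C$, uniformly in $t$ and $\T$. For any nonzero series $D=\sum_\nu c_\nu\T^\nu$ with $c_\nu\ge0$, write $D^+=D(\kappa\T)$. Jensen's inequality and the bound $\log x\le J+xe^{-J}$ give
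\begin{equation}\label{series}
|\dot D|\le C\sum_\nu|\nu|c_\nu\T^\nu\le CD\log(D^+/D)\le C\big(JD+e^{-J}D^+\big)\qquad\text{for all }J>0.
\end{equation}

\begin{lemma}\label{lem:score}
Let $L_n=\sum_{t=1}^n\dot s_t\{\chi(\ep_t)-1\}/(2\sigma_t^2)$. Uniformly on compact subsets of $\cO$, we have $\E(\dot s_t/\sigma_t^2)^2\le C$ and $\E L_n^2\le Cn$. Let $H=H(X_1,\ldots,X_n)$ be bounded and continuous off the coordinate hyperplanes, and let $\Phi\in C_b^1$. Then $\E_\T[H\Phi(\log\sigma_{n+1}^2)]$ is continuously differentiable on $\cO$, and
\begin{equation}\label{deriv}
\partial_v\E_\T\big[H\Phi(\log\sigma_{n+1}^2)\big]
=\E_\T\Big[H\Big\{\Phi(\log\sigma_{n+1}^2)L_n+\Phi'(\log\sigma_{n+1}^2)\frac{\dot s_{n+1}}{\sigma_{n+1}^2}\Big\}\Big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{series} and $\sigma_t^2\ge\omega$, we have $(\dot s_t/\sigma_t^2)^2\le C\log^2(s_t^+/\sigma_t^2)\le Cs_t^+$. The terms of $L_n$ are martingale differences, which gives both moment bounds. The expectation to be differentiated equals $\E\int H(x)\Phi(\log s_{n+1})\prod_tf_{s_t}(x_t)\,dx$. Almost surely, the integrand is continuously differentiable near $\T$ for every $x$, because the series converge at $\kappa\T$. By \eqref{scale}, the moment bounds and Fubini's theorem, the increment of the expectation along a short segment is the integral of the right-hand side of \eqref{deriv}. As a function of the innovations, the variable on that side is almost surely continuous in $\T$ and locally bounded in $L^2$. Its mean is therefore continuous.
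\end{proof}

For $R>0$, call $(x^2-R)_+^2(R+1-x^2)_+^2$ the bump at $R$. We say that $g\in\cG$ has \emph{edge} $R$ if it equals this bump on $\{x^2\le R+1\}$. For functions $g_u$ with edges $R_u$ and a set $A\subseteq\{1,\ldots,T-1\}$, possibly empty, define
\[
G_A=\prod_{u\in A}g_u(X_u),\qquad
\Lambda_{A,T}(\lambda;\T)=\E_\T\big[G_Ae^{-\lambda\sigma_T^2}\big],\qquad
e_{A,T}(\T)=b_0+\sum_{u\in A}b_{T-u}R_u .
\]

\begin{lemma}\label{lem:edge}
Fix $\T\in\cO$, $v$, $A$, $T$ and the functions $g_u$, on which the constants may depend. Write $\Lambda=\Lambda_{A,T}(\lambda;\T)$ and $e_A=e_{A,T}(\T)$. As $\lambda\to\infty$,
\[
\exp(-C\log^2\lambda)\le \exp(\lambda e_A)\Lambda\le C,\qquad
\dot\Lambda/\Lambda=-\lambda\dot e_A+O(\log^6\lambda).
\]
\end{lemma}

\begin{proof}
Put $R_u=0$ for $u\notin A$ and
\[
\Delta=\sigma_T^2-e_A=\sum_{u<T}b_{T-u}(X_u^2-R_u).
\]
On $\{G_A\ne0\}$ all the terms of this sum are nonnegative, which gives the upper bound. Since the $b_j$ are positive, there is also $c_1>0$ such that $G_A\ge0$ on $\{\Delta\le c_1\}$.

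For the lower bound, choose $m\ge T$ of order $\log\lambda$ with $\lambda\rho^m\le1$, where $b_j\le C\rho^j$. Consider the event
\[
\sum_{l\ge1}\rho^lX_{T-m-l}^2\le K,\qquad \frac1\lambda\le X_u^2-R_u\le\frac2\lambda\quad(T-m\le u<T).
\]
For a large constant $K$, the first condition has probability at least $1/2$. As long as the conditions hold, the next conditional variance lies in $[\omega,C]$. Hence each further condition has conditional probability at least $c/\lambda$. On the event we have $\lambda\Delta\le C$ and $G_A\ge c\lambda^{-2|A|}$. Therefore
\[
\exp(\lambda e_A)\Lambda=\E[G_Ae^{-\lambda\Delta}]\ge c\lambda^{-2|A|}(c/\lambda)^m-Ce^{-c_1\lambda}\ge\exp(-C\log^2\lambda).
\]

Next, apply \eqref{deriv} with $\Phi(u)=\exp(-\lambda e^u)$. With $\dot\Delta=\dot s_T-\dot e_A$,
\begin{equation}\label{edge2}
\exp(\lambda e_A)(\dot\Lambda+\lambda\dot e_A\Lambda)=\E\big[G_Ae^{-\lambda\Delta}(L_{T-1}-\lambda\dot\Delta)\big].
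\end{equation}
Let $J=\log^3\lambda$. The event $\{\lambda\Delta>J\}$ contributes $O(\lambda e^{-J})$ to the right-hand side. On $\{G_A\neq0\}$, the series $s_T-e_A$ has nonnegative coefficients, so \eqref{series} yields
\[
|\dot\Delta|\le C(J\Delta+e^{-J}s_T^+),\qquad
|L_{T-1}|\le C\sum_{t=1}^{T-1}|\chi(\ep_t)-1|\,(J+e^{-J}s_t^+).
\]
The terms with the factor $e^{-J}$ contribute $O(\lambda e^{-J})$, since $\ep_t$ is independent of $s_t^+$. On $\{G_A\ne0,\ \lambda\Delta\le J\}$ and for large $\lambda$, we have $G_A>0$, and $X_1,\ldots,X_{T-1}$ are bounded by a constant. So are $\ep_1,\ldots,\ep_{T-1}$. The remaining terms therefore contribute at most
\[
CJ^2\,\E[G_Ae^{-\lambda\Delta};\lambda\Delta\le J]\le CJ^2\{\exp(\lambda e_A)\Lambda+Ce^{-J}\}.
\]
Divide \eqref{edge2} by $\exp(\lambda e_A)\Lambda$ and use the lower bound already proved.
\end{proof}

Let $w=(\T,v,h)$, where $\|v\|=1$, $h\ge0$, and both $\T$ and $\T^*=\T+hv$ belong to $\cO$. For functions of the process, define
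\[
D_w=(\E_{\T^*}-\E_\T)/h\quad\text{if }h>0,\qquad D_w=\partial_v\E_\T\quad\text{if }h=0.
\]
We say that a lag $j\ge1$ \emph{separates} $w$ if $h>0$ and $(b_0,b_j)$ takes different values at $\T$ and $\T^*$, or if $h=0$ and $(\dot b_0,\dot b_j)\ne(0,0)$.

Some lag $j\le p+q$ always separates $w$. Suppose not, and let $h>0$. The polynomial $\cA\cB^*-\cA^*\cB$ has degree at most $p+q$ and is $O(z^{p+q+1})$ at zero, so it vanishes. By coprimality, $\cB$ divides $\cB^*$. These two polynomials have the same degree and constant term, so they are equal, and $\T^*=\T$ follows. If $h=0$, the same argument gives $\dot\cA\cB=\cA\dot\cB$. Then $\cB$ divides $\dot\cB$, which has degree at most $q$ and no constant term. Hence $\dot\cB=\dot\cA=0$, and $\dot b_0=0$ gives $v=0$. Both conclusions are contradictions.

\begin{lemma}\label{lem:parity}
Let the lag $j$ separate $w=(\T,v,h)$, and let $B$ be a finite set of positive integers whose two largest elements are $T-j$ and $T$. For $t\in B$ and $\vartheta$ in a neighborhood of $\T$, there are functions $g_{t,\vartheta}$ in a fixed finite-dimensional subspace of $\cG$, continuously differentiable in $\vartheta$, such that for every nonempty $A\subseteq B$,
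\[
\E_\vartheta\prod_{t\in A}g_{t,\vartheta}(X_t)=0
\qquad\text{and}\qquad
D_w\prod_{t\in A}g_{t,\T}(X_t)=I(A=B).
\]
In the second identity the functions $g_{t,\T}$ are held fixed when $D_w$ is applied.
\end{lemma}

\begin{proof}
Put $\E^*=h^{-1}\E_{\T^*}$ if $h>0$, and $\E^*=\partial_v\E_\T$ if $h=0$. Let $B_t=\{u\in B:u<t\}$. We choose $g_t=g_{t,\T}$ in increasing order of $t$. Once the earlier functions have been chosen, each $A\subseteq B_t$ defines two linear functionals on $\cG$,
\[
\ell_{A,t}(g)=\E_\T[G_A\,g(X_t)],\qquad \ell^*_{A,t}(g)=\E^*[G_A\,g(X_t)].
\]
We need all of them to vanish at $g_t$, except that $\ell^*_{B_T,T}(g_T)=1$. Write $\Lambda_{A,t}(\lambda)=\Lambda_{A,t}(\lambda;\T)$. Let $\Lambda^*_{A,t}(\lambda)$ be $h^{-1}\Lambda_{A,t}(\lambda;\T^*)$ if $h>0$, and $\dot\Lambda_{A,t}(\lambda;\T)$ if $h=0$.

\smallskip\noindent\emph{Step 1. Every linear relation among the $\ell_{A,t}$ and $\ell^*_{A,t}$, for a fixed $t$, also holds among the $\Lambda_{A,t}$ and $\Lambda^*_{A,t}$.}
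For $g(x)=\Phi(\log x^2)$, the conditional mean of $g(X_t)$ given the past is $\tilde\Phi(\log\sigma_t^2)$, where $\tilde\Phi(u)=\E\,\Phi(u+\log\ep_t^2)$. By Lemma \ref{lem:score}, a linear combination of the functionals therefore has the form $g\mapsto\mu(\tilde\Phi)$, where
\[
\mu(F)=\int F\,d\mu_1+\int F'\,d\mu_2
\]
for finite signed measures $\mu_1$ and $\mu_2$. The same combination of the $\Lambda_{A,t}$ and $\Lambda^*_{A,t}$ equals $\mu(F)$ with $F(u)=\exp(-\lambda e^u)$. Suppose that the combination of functionals is zero. Taking the real and imaginary parts of $\Phi(u)=e^{isu}$, we obtain
\[
\E|\ep_t|^{2is}\,\{\hat\mu_1(s)+is\hat\mu_2(s)\}=0,\qquad s\in\mathbb R,
\]
where $\hat\mu_l(s)=\int e^{isu}\mu_l(du)$. The function $z\mapsto\E|\ep_t|^{2z}$ is analytic for $-1/2<\operatorname{Re}z<1$ and equals one at zero, so its zeros are isolated. Thus $\hat\mu_1(s)+is\hat\mu_2(s)=0$ for all $s$, and $\mu$ vanishes as a distribution. By truncation, it vanishes on every smooth $F\in C_b^1$, which proves the claim.

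\smallskip\noindent\emph{Step 2. Choice of $g_t$ for $t<T$.}
We give these functions edges $R_t$ with the following properties.
\begin{enumerate}
\item[(R1)] For each $t\in B$, the numbers $e_{A,t}(\T)$, $A\subseteq B_t$, are distinct.
\item[(R2)] As $A$ ranges over the subsets of $B_T$ containing $T-j$, the numbers $e_{A,T}(\T)$ and $e_{A,T}(\T^*)$ are all distinct if $h>0$, and the numbers $\dot e_{A,T}(\T)$ are nonzero if $h=0$.
\end{enumerate}
These properties require finitely many affine functions of the edges to be nonzero. None of these functions is identically zero, because all the $b_i$ are positive and $j$ separates $w$. Each nonconstant one excludes a single value of the last edge on which it depends. Thus only finitely many values are forbidden at each stage.

We impose one more requirement on the last edge $R_{T-j}$. Let $\mathcal V$ be the span of the functions $\Lambda_{A,T}$ and $\Lambda^*_{A,T}$ with $A\subseteq B_{T-j}$. It is finite-dimensional and is determined before $g_{T-j}$ is chosen. The subspaces of elements that are $O(\exp(-\lambda x))$ as $\lambda\to\infty$ decrease with $x$, so they are constant for $x\ge x_0$, say. We require
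\begin{enumerate}
\item[(R3)] $\min\{b_j(\T),b_j(\T^*)\}\,R_{T-j}>x_0$.
\end{enumerate}

At stage $t$, take more bumps than there are functionals $\ell_{A,t}$ and $\ell^*_{A,t}$, with disjoint supports and at permitted values of $R_t$. Some nontrivial linear combination of them is annihilated by all these functionals. Rescale it so that the lowest bump present has coefficient one, and call it $g_t$.

\smallskip\noindent\emph{Step 3. Choice of $g_T$.}
By linear algebra, a suitable $g_T$ exists if $\ell^*_{B_T,T}$ is not in the span of the other functionals at time $T$. By Step 1, it is enough to show that a relation
\[
\sum_{A\subseteq B_T}\big(c_A\Lambda_{A,T}+c_A^*\Lambda^*_{A,T}\big)=0
\]
forces $c_A=c^*_A=0$ whenever $T-j\in A$. Let $F(\lambda)$ be the part of the sum over these sets. Then $F\in\mathcal V$ by the relation, and $F=O(\exp(-\lambda x_0))$ by Lemma \ref{lem:edge} and (R3). Hence $F$ decays faster than every exponential.

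If $h>0$, Lemma \ref{lem:edge} and (R2) show that the nonzero terms of $F$ have absolute values $\exp\{-\lambda x+o(\lambda)\}$ with distinct values of $x$. The term with the smallest $x$ would dominate, so there are no such terms. If $h=0$, then
\[
c_A\Lambda_{A,T}+c_A^*\Lambda^*_{A,T}=\Lambda_{A,T}\big[c_A-c_A^*\{\lambda\dot e_{A,T}+O(\log^6\lambda)\}\big].
\]
By (R2), this has absolute value $\exp\{-\lambda e_{A,T}+o(\lambda)\}$ unless $c_A=c_A^*=0$. The exponents are distinct by (R1), and the same conclusion follows.

\smallskip\noindent\emph{Step 4. Dependence on $\vartheta$.}
By Step 1, Lemma \ref{lem:edge} and (R1), the functionals $\ell_{A,t}$, $A\subseteq B_t$, are linearly independent for each $t\in B$. Choose $\tilde g_{A,t}\in\cG$ with $\ell_{A',t}(\tilde g_{A,t})=I(A=A')$. In increasing order of $t$, set $g_{t,\vartheta}=g_t+\sum_{A\subseteq B_t}c_{A,t}(\vartheta)\tilde g_{A,t}$, where the coefficients solve
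\[
\E_\vartheta\Big[g_{t,\vartheta}(X_t)\prod_{u\in A'}g_{u,\vartheta}(X_u)\Big]=0,\qquad A'\subseteq B_t.
\]
This linear system is continuously differentiable in $\vartheta$ by Lemma \ref{lem:score}. At $\vartheta=\T$, its matrix is the identity and its solution is zero. It therefore has a continuously differentiable solution near $\T$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:psi}}\\
For $1\le j\le p+q$, let $\mathcal P_j$ be the family of subsets of $\{1,\ldots,N\}$ of the form
\[
B=\{a,\ldots,a+k\}\cup\{T-j,T\},\qquad a+k<T-j.
\]
We identify each window with $\{1,\ldots,N\}$ and call a set clean if it contains no outlier. Suppose that a window has no clean $B\in\mathcal P_j$. Before its first clean run of length $k+1$ is completed, every $k+1$ consecutive times contain an outlier. After that run, if there is one, every pair of times at distance $j$ contains an outlier. Since $1/2\ge1/(k+1)$, the window has at least $N/(k+1)-C$ outliers, where $C$ depends only on $k$ and $p+q$.

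Fix $\eta_1\in(\eta,1/(k+1))$, and take $N$ so large that this count exceeds $\eta_1N$. Each outlier lies in at most $N$ windows, so at most $|S|/\eta_1$ windows have more than $\eta_1N$ outliers. Hence there is $c_0>0$ such that, for large $n$ and each $j$,
\begin{equation}\label{count}
\text{at least $c_0n$ windows contain a clean set }B\in\mathcal P_j.
\end{equation}

Consider the compact set
\[
\mathcal K=\{(\T,v,h):\ \T\in\Theta,\ \|v\|=1,\ h\ge0,\ \T+hv\in\Theta\}.
\]
Fix $w_1=(\T_1,v_1,h_1)\in\mathcal K$ and a lag $j\le p+q$ that separates it. For each $B\in\mathcal P_j$, let $g^B_{t,\vartheta}$ be given by Lemma \ref{lem:parity}. Define
\[
\psi^{w_1}_\vartheta(y)=\zeta(\vartheta)\sum_{B\in\mathcal P_j}\ \prod_{t\in B}g^B_{t,\vartheta}(y_t),
\]
where the smooth cutoff $\zeta$ equals one near $\T_1$ and has compact support in the set where the $g^B_{t,\vartheta}$ are defined. This function satisfies (i) by \eqref{unbiased}.

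Let $w=(\T,v,h)\in\mathcal K$ be close to $w_1$, and let $\T_0=\T+hv$. Consider a window without $k+1$ consecutive outliers. The clean part $A$ of each $B\in\mathcal P_j$ is nonempty, so
\[
\E_{\T_0}\prod_{t\in B}g^B_{t,\T}(Y_t)=h\prod_{t\in B\setminus A}g^B_{t,\T}(z_t)\cdot D_w\prod_{t\in A}g^B_{t,\T}(X_t).
\]
The first product on the right is bounded uniformly in $z$. The last factor is continuous in $w$ by Lemma \ref{lem:score}, and it equals $I(A=B)$ at $w_1$. Thus, for $w$ in a neighborhood of $w_1$ that does not depend on $n$, $S$ or $z$, the mean of $\psi^{w_1}_\T$ on this window is at least
\[
h\,\big(\#\{B\in\mathcal P_j: B\text{ is clean}\}-c_0/2\big).
\]
At most $Nr_k(S)$ windows contain $k+1$ consecutive outliers, and both $\psi^{w_1}$ and $h$ are bounded. By \eqref{count},
\[
\frac1n\sum_{t=0}^{n-N}\E_{\T_0}\psi^{w_1}_\T(Y_{(t)})\ge\frac{c_0}2\|\T-\T_0\|-C\,\frac{r_k(S)}n .
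\]
Cover $\mathcal K$ by finitely many of these neighborhoods, and stack the corresponding functions into a vector $\psi_\T$. It satisfies (i) and (ii). Expanding the $g^B_{t,\T}$ in fixed bases gives the form $M(\T)\varphi$.
\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{thm:rate} and Corollary \ref{cor}}\\
Truncating \eqref{volterra} approximates $\sigma_t^2$, within $C\rho^m$ in $L^1$, by a function of $\ep_{t-m},\ldots,\ep_{t-1}$ that is at least $\omega$. Members of $\cG$ are bounded and Lipschitz in $\log x^2$. Hence, uniformly in $\T_0$, $S$ and $z$,
\begin{equation}\label{mdep}
\varphi(Y_{(t)})\text{ is within $C\rho^m$ in $L^1$ of a uniformly bounded function of }\ep_{t-m},\ldots,\ep_{t+N}.
\end{equation}
It follows that the covariances of $\varphi(Y_{(t)})$ and $\varphi(Y_{(u)})$ are $O(\rho^{|t-u|})$. Let $\bar\varphi_n=n^{-1}\sum_t\varphi(Y_{(t)})$, $\mu_n=\E_{\T_0}\bar\varphi_n$ and $\Delta_n=\|\bar\varphi_n-\mu_n\|$. Then $\E\Delta_n^2\le C/n$. By Theorem \ref{thm:psi}(i), $\|M(\T_0)\mu_n\|\le Cr_k(S)/n$. By part (ii) and the definition of $\hat\T_n$,
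\[
c\|\hat\T_n-\T_0\|-C\frac{r_k(S)}n\le\|M(\hat\T_n)\mu_n\|\le\|\bar\psi_n(\T_0)\|+C\Delta_n\le C\frac{r_k(S)}n+C\Delta_n .
\]
This proves the theorem. For the corollary, condition on $(S,z)$. We have $\E\,r_k(S)\le n(\eta')^{k+1}$, and $P(|S|>\eta n)\le C/n$ by Chebyshev's inequality. Since $\Theta$ is bounded, the result follows.
\hfill$\Box$\medskip

\noindent{\bf Proof of Theorem \ref{thm:bvm}}\\
Let $\Xi_n=\sqrt n\,\bar\psi_n(\T_0)$ and $\cI_n=\operatorname{Var}\Xi_n$, and let $\cJ_n$ be the Jacobian matrix of $\T\mapsto M(\T)\mu_n$ at $\T_0$. Both matrices are bounded, and Theorem \ref{thm:psi} gives $\|\cJ_nv\|\ge c$ for unit vectors $v$. Differentiating the identity $M(\T)\E_\T\bar\varphi_n=0$ and using Lemma \ref{lem:score}, we obtain $\cJ_nv=-\E[\Xi_nL_n]/\sqrt n$. The Cauchy--Schwarz inequality then yields
\[
c^4\le\|\cJ_nv\|^4\le C\,v'\cJ_n'\cI_n\cJ_nv .
\]
Therefore $\Sigma_n=(\cJ_n'\cJ_n)^{-1}\cJ_n'\cI_n\cJ_n(\cJ_n'\cJ_n)^{-1}$ has eigenvalues bounded away from zero and infinity. It suffices to prove the assertions along subsequences on which $\T_0$, $\cJ_n$, $\cI_n$ and $\Sigma_n$ converge, say to $\T_\infty$, $\cJ$, $\cI$ and $\Sigma$.

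We first show that $\Xi_n\stackrel d\to N(0,\cI)$. Each summand has mean zero by Theorem \ref{thm:psi}(i). Choose $m$ of order $\log n$ with $\rho^m\le n^{-2}$ in \eqref{mdep}. Divide the sum into blocks of length $\lfloor n^{1/3}\rfloor$, separated by gaps of length $m+N+1$. By the covariance bound, the gaps contribute variance $O(mn^{-1/3})$. After the approximation \eqref{mdep}, the block sums are independent and are $O(n^{1/3})=o(\sqrt n)$. Lindeberg's theorem applies.

Next, $\hat\cJ\stackrel P\to\cJ$ by Theorem \ref{thm:rate} and the uniform continuity of the derivative of $M$. Replacing $\hat\T_n$ by $\T_0$ changes $\hat\cI$ by $O_P(l_nn^{-1/2})$. The resulting matrix has mean $\cI_n+O(1/l_n)$, because every summand has mean zero. After the approximation \eqref{mdep}, the batch sums are $1$-dependent, so the entries of this matrix have variance $O(l_n^3/n)=o(1)$. Thus $\hat\cI\stackrel P\to\cI$. It follows that $\hat W\stackrel P\to W$, where $W$ is given by \eqref{W} with $\cJ$ and $\cI$ in place of their estimates. The matrix $W$ is positive definite, and
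\begin{equation}\label{calib}
\cJ'W\cJ=\Sigma^{-1},\qquad \Sigma\cJ'W=(\cJ'\cJ)^{-1}\cJ'.
\end{equation}

Write $\T=\T_0+h/\sqrt n$. Since $\bar\psi_n(\T)=M(\T)\mu_n+M(\T)(\bar\varphi_n-\mu_n)$, we have
\[
\sqrt n\,\bar\psi_n(\T)=\Xi_n+\cJ h+o_P(1)
\]
uniformly for bounded $h$. For all $\T\in\Theta$, Theorem \ref{thm:psi}(ii) gives $\sqrt n\|\bar\psi_n(\T)\|\ge c\|h\|-C\sqrt n\Delta_n$, where $\sqrt n\Delta_n=O_P(1)$. Let $p_n(h)$ be the right-hand side of \eqref{post}, set to zero outside $\Theta$. The expansion handles bounded $h$, and the inequality gives a Gaussian bound on the tails. Hence
\[
\int(1+\|h\|^2)\Big|p_n(h)-\pi(\T_\infty)\exp\big\{-\tfrac12(\Xi_n+\cJ h)'W(\Xi_n+\cJ h)\big\}\Big|\,dh\stackrel P\longrightarrow0.
\]
The integral of the second function is bounded away from zero in probability. By \eqref{calib}, that function is proportional to the normal density with mean $h_n=-(\cJ'\cJ)^{-1}\cJ'\Xi_n$ and covariance $\Sigma$. The posterior of $h$ therefore approaches this normal law in total variation and in its first two moments. In particular, $\sqrt n(\bar\T_n-\T_0)=h_n+o_P(1)\stackrel d\to N_d(0,\Sigma)$ and $n\bar\Sigma_n\stackrel P\to\Sigma$. All the assertions follow.
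\hfill$\Box$\medskip

We turn to the lower bounds. Fix $\T$ in the interior of $\Theta$ such that $\cB(z)$ and $\cB(-z)$ have no common root. This is possible because their resultant is a polynomial in $(\beta_1,\ldots,\beta_q)$ that does not vanish when $\cB(z)=(1-z)^q$. From now on, the $b_j$ are evaluated at this $\T$.

The \emph{state} of a path $(x_u)$ at time $t$ is the sequence $\ba=(a_i)_{i\ge1}$ with $a_i=\sum_{u\le t}b_{t+i-u}x_u^2$. Under $\T$, the next value $x$ has density $f_{b_0+a_1}$, and the state becomes $\sF\ba+x^2\bb$. Here $\bb=(b_i)_{i\ge1}$ and $(\sF\ba)_i=a_{i+1}$. Choose $r>1$ with $\sum_{i\ge1}r^ib_i\le1$, and put $|\ba|=\sum_ir^ia_i$. Then
\begin{equation}\label{drift}
\E\,|\sF\ba+x^2\bb|=r^{-1}|\ba|-a_1+(b_0+a_1)|\bb|\le r^{-1}|\ba|+b_0 .
\end{equation}
Also, $\E|\ba|\le C$ for any random path with uniformly bounded second moments.

Given two paths $U$ and $V$ and a binary word $(\xi_t)$, the \emph{display} is the sequence equal to $U_t$ where $\xi_t=0$ and to $V_t$ where $\xi_t=1$. A \emph{shuffle} is a word made of independent cells, each equal to $01$ or $10$ with probability $1/2$. We will compare two copies of such a system. They are \emph{aligned} if their ordered pairs of states are equal, and \emph{crossed} if one pair is obtained from the other by exchange. The next lemma uses the splitting technique of \citet{nummelin} and a weighting argument as in \citet{hm}.

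\begin{lemma}\label{lem:swap}
Let $m=2(p+q)$, and let $\ell_0$ be a multiple of $m$. In each of two copies, let two paths evolve independently under $\T$ for $\ell_0$ steps and be displayed by an independent shuffle. Suppose that the copies start aligned or crossed, with states $\ba$ and $\ba'$.
\begin{enumerate}
\item[(i)] They can be coupled so that the displays agree and the relation between the copies is preserved.
\item[(ii)] They can also be coupled so that the displays agree and, except with probability $C\rho^{\ell_0}(1+|\ba|+|\ba'|)$, the relation is reversed at the end.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the same values and the same word if the copies are aligned. If they are crossed, exchange the values of the two paths and complement the word.

For (ii), let $\cH$ be the $q$-dimensional space of sequences satisfying $a_i=\sum_j\beta_ja_{i-j}$ for all $i>q$. By \eqref{arch}, $\sF^l\bb\in\cH$ for $l\ge p$, and hence $\sF^m\ba\in\cH$ for every state $\ba$. For $l\in\{p,p+1\}$, the vectors $\sF^{l+2i}\bb$, $0\le i<q$, form a basis of $\cH$. Indeed, if $\sum_ic_i\sF^{l+2i}\bb=0$ and $Q(z)=\sum_ic_iz^{2(q-1-i)}$, then $Q\cA/\cB$ is a polynomial. Thus $\cB(z)$ divides $Q$. As $Q$ is even, so does $\cB(-z)$. These divisors are coprime and $\deg Q<2q$, so $Q=0$.

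A block of $m$ steps with squared values $y=(y_1,\ldots,y_m)$ moves a state $\ba$ to $\sF^m\ba+\Gamma y$, where $\Gamma y=\sum_ty_t\sF^{m-t}\bb$. By the preceding paragraph, there are vectors $y^{o},y^{e}\in\mathbb R^m$, supported on the odd and the even coordinates respectively, such that
\[
\Gamma y^o=\Gamma y^e=\sF^m(\ba'-\ba).
\]
They can be chosen to depend linearly on the right-hand side. If $|\ba|+|\ba'|\le K$, their entries are therefore bounded in absolute value by some $K_1=K_1(K)$.

Let $U$ start from $\ba$ and $V$ from $\ba'$. Consider the outcomes of one block in which the word is $0101\cdots01$ and all the $U_t$ and $V_t$ are positive, with squares in $[K_1+1,K_1+2]$. Map such an outcome to the one with word $1010\cdots10$ and positive values given by
\[
\tilde U_t^2=V_t^2+y^o_t,\qquad \tilde V_t^2=U_t^2-y^e_t .
\]
At odd times the new display is $\tilde V_t=U_t$, and at even times it is $\tilde U_t=V_t$. So the display is unchanged. The final state of $\tilde U$ is $\sF^m\ba+\Gamma V^2+\Gamma y^o=\sF^m\ba'+\Gamma V^2$, which is the final state of $V$. Likewise, $\tilde V$ ends in the final state of $U$.

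In the squared coordinates, this map preserves Lebesgue measure. Its domain and image are disjoint, and the density of the outcome is bounded below on both, uniformly for $|\ba|+|\ba'|\le K$. Hence the joint law of the display and the two final states has a component of mass $c_K>0$ that is invariant under exchange of the final states. Generate the block of the first copy, recording whether this component was used. Produce the second copy as in (i), and then exchange its two final states if that component was used. This leaves the joint law of its display and final states unchanged, and it reverses the relation with probability $c_K$.

Apply this coupling in successive blocks whenever the states permit, until the first success, and use (i) in all other blocks. Let $Z_l$ be the value of $|\ba|+|\ba'|$ after $l$ blocks, and let $N_l$ indicate that there has been no success. By \eqref{drift}, the conditional mean of $Z_{l+1}$ is at most $\rho_0Z_l+C_0$, where $\rho_0=r^{-m}$ and $C_0=2mb_0$. Take $K=2C_0/(1-\rho_0)$ and $\tau=c_K/(2C_0)$. On $\{N_l=1\}$, the conditional mean of $N_{l+1}(1+\tau Z_{l+1})$ is at most
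\[
1-\frac{c_K}2+\tau\rho_0Z_l\quad\text{if }Z_l\le K,\qquad\qquad
1+\tau\,\frac{1+\rho_0}2\,Z_l\quad\text{if }Z_l>K.
\]
Both expressions are at most $\rho_1(1+\tau Z_l)$ for a constant $\rho_1<1$. Thus $\E N_l\le\rho_1^l(1+\tau Z_0)$, which proves (ii).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}\\
We use Le Cam's two-point method. Suppose that the processes with parameters $\T$ and $\T^*$ are each contaminated by a random element of $\cC_n(\eta,k)$ that is independent of the process. If the two laws of $\bY$ are within total variation distance $1/4$, then $\cR_n(\eta,k)\ge c\|\T-\T^*\|$. The corresponding bound holds for each coordinate.

The upper bound in (a) is Theorem \ref{thm:rate}. By Lemma \ref{lem:score}, the total variation distance between the laws of clean samples is at most $C\sqrt n\|\T-\T^*\|$ for $\T^*$ near $\T$. This gives the lower bound in (a).

If $\eta\ge1/2$, display independent paths with parameters $\T$ and $\T^*$ alternately. The result is an admissible contamination of either path, so the risk is bounded away from zero. This settles (b) and (c) for $k=1$. Assume now that $k\ge2$.

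\smallskip\noindent\emph{Step 1. The two paths.}
Obtain $\T^*$ from $\T$ by multiplying either $\omega$, or all the $\alpha_i$, by $1+\delta$, where $\delta=\delta_n\to0$ is chosen below. Then $\T^*\in\Theta$ for large $n$. In the state $\ba$, the conditional variance is $s=b_0+a_1$ under $\T$. Under $\T^*$ it is $s^*=s+\delta b_0$ or $s^*=s+\delta a_1$, so $s\le s^*\le(1+\delta)s$. By \eqref{scale} and {\bf A2}, there is $C_1\ge1$ such that
\begin{equation}\label{minor}
f_{s^*}\ge(1-C_1\delta)f_s,\qquad \int\big(\sqrt{f_{s^*}}-\sqrt{f_s}\big)^2\le C\delta^2 .
\end{equation}
Let $U$ be a stationary path with parameter $\T$. Independently of $U$, construct $V$ as follows. Its past $(V_t)_{t\le0}$ is stationary with parameter $\T^*$. Each time $t\ge1$ is \emph{marked} independently with probability $C_1\delta$. At an unmarked time, draw $V_t$ from $f_s$. At a marked time, draw it from the density $\{f_{s^*}-(1-C_1\delta)f_s\}/(C_1\delta)$. Averaged over the marks, $V$ is a stationary path with parameter $\T^*$.

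\smallskip\noindent\emph{Step 2. The two experiments.}
Let $\ell_0$ be a multiple of $m$, of order $\log n$, such that $n\rho^{\ell_0}\to0$ for the constant $\rho$ in Lemma \ref{lem:swap}. Put $u=n^{-1/5}$ in case (b) and $u=\{\eta-1/(k+1)\}/2$ in case (c), so that $u<1/2$ for large $n$. Define
\[
\nu=\lceil\ell_0/u\rceil,\qquad
\mathsf w=01\,(01^k)^\nu\,01,\qquad
\ell=\ell_0+(k+1)\nu+4,\qquad
\delta=\frac{u}{4C_1\ell},
\]
where powers in the word $\mathsf w$ denote repetition. Note that $\delta$ is of order $u^2/\log n$.

Divide $\{1,\ldots,n\}$ into $P$ periods of length $\ell$, followed by a final stretch of length $n_1$. In case (c), take $n_1<\ell$. In case (b), take $0\le n_1-2(k+1)un<\ell$. In both cases $n_1\delta^2\to0$. For $1\le i\le P$, put $o_i=1$ if period $i$ or period $i+1$ contains a mark, and $o_i=0$ otherwise. For $i=P$, only period $P$ is examined. Put $o_0=1$.

In both experiments, $\bY$ is a display of $U$ and $V$, and each period starts with an independent shuffle of length $\ell_0$.
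\begin{itemize}
\item In experiment $\mathcal E^*$, every period continues with $\mathsf w$, and the final stretch shows $V$. The word and $U$ are jointly independent of $V$. So this is a contamination of a path with parameter $\T^*$, with outliers at the zeros.
\item In experiment $\mathcal E$, period $i$ continues with $\mathsf w$ if $o_i=1$ and with its complement if $o_i=0$, and the final stretch shows $U$. The word and $V$ are jointly independent of $U$. So this is a contamination of a path with parameter $\T$, with outliers at the ones.
\end{itemize}

Within the first $P\ell$ times, neither symbol occurs more than $k$ times in a row, because $k\ge2$. The final stretch is clean. Every period of $\mathcal E^*$, and every period of $\mathcal E$ with $o_i=0$, contains
\[
\ell_0/2+\nu+2\le\ell/(k+1)+u\ell
\]
outliers. With probability tending to one, the periods contain at most $2C_1\delta n$ marks. The periods with $o_i=1$ then cover at most $4C_1\delta\ell n=un$ times. On this event, both experiments have at most $(n-n_1)/(k+1)+2un\le\eta n$ outliers. Off this event, which depends only on the marks, we replace the contamination in $\mathcal E$ by the empty one. This changes the law of $\bY$ by $o(1)$, so it suffices to compare the experiments as first defined.

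\smallskip\noindent\emph{Step 3. The coupling.}
Give the two experiments the same marks in the $P$ periods, and condition on these marks. Start the experiments aligned. We couple them so that, after the shuffle of period $i$, they are aligned if $o_i=1$ and crossed if $o_i=0$.

If period $i$ contains a mark, then $o_{i-1}=o_i=1$. We use identical values and words throughout that period. If period $i$ has no mark, all paths evolve under $\T$ during it. In its shuffle we apply Lemma \ref{lem:swap}(i) if $o_i=o_{i-1}$, and Lemma \ref{lem:swap}(ii) otherwise. In the rest of the period, we use identical values if $o_i=1$. If $o_i=0$, the two words are complementary and the copies are crossed, so we exchange the values of the two paths. In every case the displays agree. If an application of Lemma \ref{lem:swap}(ii) fails, we continue the experiments independently.

Unconditionally, both paths in $\mathcal E^*$ are stationary with bounded second moments, so their states satisfy $\E|\ba|\le C$ at all times. The total probability of a failure is therefore at most $Cn\rho^{\ell_0}\to0$. Also, the probability that $o_P=1$ is at most $C_1\delta\ell=u/4\le1/8$.

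If there is no failure and $o_P=0$, the copies are crossed at time $P\ell$. The two final stretches then start from the same state. They evolve under $\T^*$ and $\T$ respectively, since we have not conditioned on later marks. Integrating one coordinate at a time and using \eqref{minor}, we see that their Hellinger affinity is at least $(1-C\delta^2)^{n_1}\to1$.

The laws of $\bY$ in the two experiments are thus within total variation distance $1/8+o(1)$. Hence $\cR_n(\eta,k)\ge c\delta\ge c\,u^2/\log n$, and the same bound holds for each coordinate in which $\T^*$ differs from $\T$. The two choices of $u$ give (b) and (c).
\hfill$\Box$

\end{document}
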